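# SPARSE CHOLESKY DOWNDATING: EXPONENTIAL ERROR GROWTH AND A STABLE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a column is deleted from a sparse matrix $\mathbf A$, some entries of the Cholesky factor of $\mathbf{AA}^{\mathsf T}$ become symbolically zero, and the method of Davis and Hager discards them. We show that this step can make the method exponentially unstable. For every $\kappa>1$, there is a sequence of $O(m)$ updates and downdates of order-$m$ matrices, all with condition number at most $\kappa$, on which the backward error reaches order $\min\{1,\rho^m u\}$. Here $u$ is the unit roundoff, and $\rho>1$ depends only on $\kappa$. A rational straight-line downdate that reads only the current factors and never enlarges the Frobenius norm of the backward error is, in the worst case, as costly as matrix multiplication. Nevertheless, stability costs only polylogarithmic factors. For a fixed ordering, and matrices $\mathbf A$ of norm at most one with at most $N$ rows and columns, we maintain online a factor with the current symbolic pattern and backward error $\varepsilon$. The algorithm uses $O(\log^3N\log(N/\varepsilon))$-bit arithmetic, and its amortized operation count is $O(\log^4N)$ times that of Davis and Hager. No assumption on conditioning is needed.

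**Key words.** Cholesky factorization, sparse matrices, matrix updates, rounding error analysis, elimination tree, bit complexity

**AMS subject classifications.** 65F05, 65F50, 65G50

## 1. Introduction.

This paper studies the accuracy of a sparse Cholesky factorization of $\mathbf{AA}^{\mathsf T}$ that is carried through a long sequence of additions and deletions of columns of $\mathbf A$. Davis and Hager [6] perform each modification in time proportional to the number of entries on one path of the elimination tree. To keep this bound, a downdate discards the entries that leave the symbolic pattern. These entries vanish in exact arithmetic, but their computed values generally do not. We ask whether it is safe to throw them away.

There is good reason to expect that it is. The numerical part of the method is Method C1 of Gill et al. [12]. Suitable dense downdating methods are stable in a mixed sense [3, 15], and Stewart [16] showed that this stability survives a sequence of updates and downdates. In the experiment of [6], the error grows by a factor of only 12 over 13,568 modifications.

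The answer, however, is no. Discarding an entry passes its error to later entries of the same row, scaled by the elimination multipliers. Good conditioning limits the cumulative effect of the multipliers of one matrix, but it does not limit the effect of multipliers taken from different matrices. We give a sequence of order-$m$ matrices, with condition numbers at most 19, on which the error doubles every four modifications. Exponential growth persists with condition numbers arbitrarily close to one. The method therefore needs $\Omega(m)$ bits of precision in the worst case.

Each of the evident remedies loses a polynomial factor. Raising the precision costs $\Omega(m)$ bits per number. Refactorizing the columns on the path, in the spirit of [4], can cost a factor of order $m$ in operations. Keeping all obsolete entries can turn a constant-time modification into one of cost $\Theta(m^2)$. We also show that a rational downdating formula that reads only the current factors and never enlarges the backward error must be able to multiply matrices.

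Our main algorithm avoids these losses by using the history of the factorization. It postpones the discarding of entries so that every error passes through only polylogarithmically many amplifying stages. For a fixed ordering and $\|\mathbf A\|_2\le1$, it attains backward error $\varepsilon$ on every sequence of column additions and deletions. Its amortized bit complexity exceeds the operation count of [6] by a factor polylogarithmic in the dimensions and in $1/\varepsilon$.

The method of [6] has been extended to multiple-rank changes [7] and dynamic supernodes [8], and it is used with a fixed elimination tree in fast linear programming algorithms [10]. The CHOLMOD package [5] leaves obsolete entries in place during a downdate and prunes them in a separate routine. Our example says nothing against a code that never prunes. Bit complexity bounds for maintaining dense inverses and matrix formulas appear in [1, 11], where no entries are discarded. We know of no earlier error analysis of the discarding step. Two general ideas are borrowed: controlling error by the depth of a computation, as in the logarithmically stable algorithms of Demmel, Dumitriu, and Holtz [9], and rebuilding on a binary schedule, as in Bentley and Saxe [2].

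Section 2 fixes the notation. Section 3 proves the instability, and section 4 treats downdates without memory. Section 5 analyzes a group of columns from which nothing is discarded. Section 6 uses such groups to perform a run of downdates, and section 7 extends the result to arbitrary sequences. Section 8 lists what remains open.

## 2. Notation.

We follow [6]. The matrix $\mathbf A$ has $m$ rows, whose order is fixed, and no column has an empty pattern. The symbolic pattern of column $j$ of the Cholesky factor of $\mathbf{AA}^{\mathsf T}$, including the diagonal, is $\mathcal L_j$. The total sizes of the patterns of the factor and of $\mathbf A$ are $|\mathcal L|$ and $|\mathcal A|$. The path from $j$ to its root in the elimination forest is $\mathcal P(j)$, and its members are the *ancestors* of $j$. Put
$$\operatorname{cost}(j)=\sum_{k\in\mathcal P(j)}|\mathcal L_k| .$$
A bar denotes a quantity after a modification, and a hat denotes a computed quantity. The norm $\|\cdot\|_{\max}$ is the largest absolute value of an entry.

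We use two facts from [6, sections 3 and 4]. First,
$$\mathcal L_j\subseteq\mathcal P(j),\qquad \{i\in\mathcal L_j:i\ge k\}\subseteq\mathcal L_k\quad\text{for }k\in\mathcal P(j).\tag{2.1}$$
Second, if $\overline{\mathbf A}$ is obtained from $\mathbf A$ by deleting columns, then $\overline{\mathcal L}_j\subseteq\mathcal L_j$ for every $j$. Together with (2.1), this gives
$$\overline{\mathcal P}(j)\subseteq\mathcal P(j),\qquad \overline{\operatorname{cost}}(j)\le\operatorname{cost}(j).\tag{2.2}$$

A *modification* adds ($\sigma=1$) or deletes ($\sigma=-1$) a column $\mathbf w$. Let $k$ be the first index in the pattern of $\mathbf w$. The *path* and *cost* of the modification are $\mathcal P(k)$ and $\operatorname{cost}(k)$, evaluated for whichever of the two matrices contains $\mathbf w$. For that matrix, the pattern of $\mathbf w$ lies in $\mathcal L_k$. Only columns on the path change, and the symbolic algorithms of [6] find their new patterns in time proportional to the cost. In a sequence $\mathbf A_0,\mathbf A_1,\dots$, the cost of passing from $\mathbf A_{t-1}$ to $\mathbf A_t$ is denoted $C_t$.

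The numerical method of [6] acts on an $\mathbf{LDL}^{\mathsf T}$ factorization as follows.

ALGORITHM 1 (sparse modification of Davis and Hager).

> $\alpha=1$
> **for** each $j$ on the path, in increasing order, **do**
> &emsp; $\overline\alpha=\alpha+\sigma w_j^2/d_j$, $\ \gamma=w_j/(\overline\alpha d_j)$, $\ \overline d_j=(\overline\alpha/\alpha)d_j$, $\ \alpha=\overline\alpha$
> &emsp; **for** each $i>j$ in $\mathcal L_j\cup\overline{\mathcal L}_j$ **do** $\ w_i=w_i-w_jl_{ij}$, $\ \overline l_{ij}=l_{ij}+\sigma\gamma w_i$
> **end for**
> discard $\overline l_{ij}$ for $i\in\mathcal L_j\setminus\overline{\mathcal L}_j$
> **end Algorithm 1**

The new entries are not read again during the same modification. It therefore makes no difference whether the obsolete ones are discarded at the end or never computed.

Arithmetic is binary floating point with $p$-bit significands and unit roundoff $u=2^{-p}$. Each operation is rounded to nearest, and there is no overflow or underflow.

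## 3. Error growth.

Let $\mathbf E=\hat{\mathbf L}\hat{\mathbf D}\hat{\mathbf L}^{\mathsf T}-\mathbf{AA}^{\mathsf T}$ be the backward error. Performed exactly on the stored factors, the loop of Algorithm 1 leaves $\mathbf E$ unchanged. The last line does not.

THEOREM 3.1. *For every $\kappa>1$, there are constants $\rho>1$, $c>0$, $u_0>0$, and $m_0$ with the following property. For each $m\ge m_0$, there is a sequence of at most $4m$ modifications of $\mathbf A_0=\mathbf I$ such that*

(a) *the eigenvalues of every $\mathbf A_t\mathbf A_t^{\mathsf T}$ lie in $[1,\kappa]$, and every $C_t$ is bounded by a constant depending only on $\kappa$;*

(b) *for every $u\le u_0$, Algorithm 1, started from $\mathbf L=\mathbf D=\mathbf I$, either breaks down or at some step has*
$$\|\mathbf E\|_{\max}\ge c\min\{1,\rho^mu\}.$$

*If $\kappa>18$, one can take $\rho=2$.*

*Proof.* Choose powers of two $\xi,\zeta$ and an integer $b\ge1$ such that
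$$1+\xi^2+b\zeta^2<\kappa,\qquad b\mu>1,\qquad\text{where }\ \mu=\frac{\xi\zeta}{1+\xi^2}.$$
This is possible with $\xi$ small, $b$ a large power of four, and $\zeta=\xi/\sqrt b$. If $\kappa>18$, take $\xi=1$, $\zeta=4$, and $b=1$, so that $\mu=2$. Define $\rho>1$ by $\mu\sum_{i=1}^b\rho^{-i}=1$.

Let $\tau\le1/2$ be a power of two with $1+\xi^2+b\zeta^2+2(b+1)\tau^2\le\kappa$. Let $\theta\le1/16$ be a power of two to be chosen later, and assume $u\le\theta$. Constants implied by $O(\cdot)$ depend on $\kappa$, but not on $\theta$, $m$, or $u$. The columns we use are
$$\mathbf y_t=\xi\mathbf e_t-\zeta(\mathbf e_{t+1}+\dots+\mathbf e_{t+b}),\qquad \mathbf z_j=\tau(\mathbf e_j+\theta\mathbf e_m),\qquad \mathbf g=\tau(\mathbf e_1+\mathbf e_m).$$
First add $\mathbf z_1,\dots,\mathbf z_b$, then add $\mathbf g$, and then delete $\mathbf g$. Next, for $t=1,\dots,m-b-1$, perform *cycle* $t$:
$$\text{add }\mathbf z_{t+b},\qquad\text{add }\mathbf y_t,\qquad\text{delete }\mathbf z_t,\qquad\text{delete }\mathbf y_t.$$
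Part (a) follows from the choice of the parameters.

At the start of cycle $t$, the off-diagonal positions of the factor are $(m,t),\dots,(m,t+b-1)$. Write $x_j$ for the $(m,j)$ entry of $\mathbf E$, and at the start of cycle $t$ put
$$\phi_t=\sum_{i=0}^{b-1}\rho^{-i}x_{t+i}.$$
Assume that there is no breakdown. We may ignore $\hat d_m$, since no other stored quantity depends on it.

*Rounding errors.* Call the data with all indices below $m$ the *leading* data. In each modification, they are computed from leading data alone by a rational program of bounded length. At the exact factors, its divisors lie in $[1/\kappa,\kappa^2]$. Hence, while the leading block of $\mathbf E$ is below a suitable constant, the loop of Algorithm 1 changes this block by $O(u)$.

Leading entries of $\hat{\mathbf L}$ are discarded only when $\mathbf y_t$ is deleted. The leading block of $\mathbf E$ is diagonal at the start of the cycle, and the exact leading block is diagonal after this deletion. The discarded entries are therefore $O(u)$. Each diagonal entry takes part in $O(1)$ modifications. By induction, the leading block of $\mathbf E$ is $O(u)$ throughout, if $u_0$ is small enough.

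The entries $\hat l_{mj}$, $j<m$, are computed from their old values and $w_m$ by a homogeneous linear recurrence with bounded coefficients. If all these inputs are $O(X)$, then rounding changes each $x_j$ by $O(uX)$. The same bound holds for the effect of discarding the leading entries.

*The first error.* Before $\mathbf g$ is added, $x_j=O(u\theta)$ for $j\le b$. Among these, adding and deleting $\mathbf g$ affects only $x_1$. While $\mathbf g$ is present, the exact value of $l_{m1}$ is
$$\frac{\tau^2(1+\theta)}{1+2\tau^2}\ge\frac23\tau^2.$$
After the deletion it is $\theta/q\le\tau^2/16$, where $q=1+\tau^{-2}$ is an odd integer.

Thus, for small $u$, the deletion obtains $\hat l_{m1}$ by subtracting two floating point numbers that are both at least $\tau^2/2$. Both are multiples of $\tau^2u$, and so is their rounded difference. Since $\theta/(\tau^2u)$ is an integer power of two and $q>1$ is odd,
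$$|\hat l_{m1}-\theta/q|\ge\tau^2u/q.$$
Now $x_1=\hat d_1\hat l_{m1}-\tau^2\theta$, where $\hat d_1=1+\tau^2+O(u)$ and $\hat l_{m1}=O(\theta)$. Consequently,
$$|\phi_1|\ge\tau^2u/q-O(u\theta).\tag{3.1}$$

*One cycle.* If some $|x_j|$ exceeds $\theta$ at the start of a cycle, then (b) holds with $c\le\theta$. Otherwise, we may take $X=\theta$ in every cycle.

Deleting $\mathbf z_t$ discards the single entry $\hat l_{mt}$. At this moment, the exact matrix has $(m,t)$ entry zero, and columns $1,\dots,t-1$ of the factor have no off-diagonal entries. Just before the entry is discarded, we therefore have
$$\hat d_t\hat l_{mt}=x_t,\qquad \hat l_{t+i,t}=-\mu+O(u)\quad(1\le i\le b).$$
Discarding it sets $x_t$ to zero and subtracts $\hat l_{mt}\hat d_t\hat l_{t+i,t}$ from $x_{t+i}$. Over the whole cycle, $x_{t+i}$ is thus replaced by $x_{t+i}+\mu x_t+O(u\theta)$. Since $x_{t+b}=0$ at the start of the cycle,
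$$\phi_{t+1}=\rho(\phi_t-x_t)+\rho\mu x_t\sum_{i=1}^b\rho^{-i}+O(u\theta)=\rho\phi_t+O(u\theta).$$
Together with (3.1), this gives
$$|\phi_t|\ge\rho^{t-1}\bigl(\tau^2u/q-O(u\theta)\bigr).$$
Fix $\theta$ so that the last factor is at least $\tau^2u/(2q)$. Taking $t=m-b$ and using $|\phi_t|\le b\|\mathbf E\|_{\max}$ proves (b). ∎

The sequence does not depend on the precision, and its data are exactly representable. The rounding errors are those that the arithmetic actually commits.

## 4. Downdates without memory.

One might try to replace the last line of Algorithm 1 by a formula that, like the loop, does not enlarge the backward error. We show that no such formula is cheap unless matrix multiplication is.

Let $m=3h$, and partition matrices into $h$-by-$h$ blocks. Let $\mathcal S$ be the space of symmetric matrices whose $(3,1)$ block is zero, and let $\Pi$ be the orthogonal projection onto $\mathcal S$ in the Frobenius norm. This pattern produces no fill. Every positive definite $\overline{\mathbf M}\in\mathcal S$ equals $\overline{\mathbf A}\,\overline{\mathbf A}^{\mathsf T}$ for a lower triangular $\overline{\mathbf A}$ with this symbolic pattern. Let $\mathbf w$ be the vector of ones. Deleting $\mathbf w$ from $[\overline{\mathbf A},\mathbf w]$ is a downdate of cost $O(h^2)$, which removes the $(3,1)$ block from a full factor.

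A *memoryless downdate* for this problem is a straight-line program over the reals, using $+,-,\times,/$, that maps full factors $(\mathbf L,\mathbf D)$ to factors $(\overline{\mathbf L},\overline{\mathbf D})$ with the new pattern. Put $\mathbf H=\mathbf{LDL}^{\mathsf T}-\mathbf{ww}^{\mathsf T}$ and $F(\mathbf H)=\overline{\mathbf L}\,\overline{\mathbf D}\,\overline{\mathbf L}^{\mathsf T}$. The program is *nonamplifying* if every positive definite member of $\mathcal S$ has a neighborhood on which $F$ is defined and
$$\|F(\mathbf H)-\overline{\mathbf M}\|_F\le\|\mathbf H-\overline{\mathbf M}\|_F\tag{4.1}$$
for all symmetric $\mathbf H$ and all $\overline{\mathbf M}\in\mathcal S$ in that neighborhood. Factorizing $\Pi\mathbf H$ from scratch is an example.

THEOREM 4.1. *If a nonamplifying memoryless downdate has length $\ell$, then two $h$-by-$h$ matrices can be multiplied by a straight-line program of length $O(\ell+h^2)$.*

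*Proof.* Given $\mathbf B$ and $\mathbf X$, set
$$\mathbf L_\tau=\begin{bmatrix}\mathbf I&0&0\\ \mathbf B&\mathbf I&0\\ \tau\mathbf X&0&\mathbf I\end{bmatrix},\qquad \mathbf H_\tau=\mathbf L_\tau\mathbf L_\tau^{\mathsf T}.$$
Then $\mathbf H_0\in\mathcal S$ is positive definite. A dense update produces the factors of $\mathbf H_\tau+\mathbf{ww}^{\mathsf T}$ in $O(h^2)$ operations. Apply the downdate to these factors, and put $\boldsymbol\Delta=F(\mathbf H_\tau)-\Pi\mathbf H_\tau\in\mathcal S$.

There is an $r>0$ such that, for all small $\tau$, inequality (4.1) applies with $\overline{\mathbf M}=\Pi\mathbf H_\tau-\mathbf Z$ whenever $\mathbf Z\in\mathcal S$ and $\|\mathbf Z\|_F\le r$. It reads
$$\|\boldsymbol\Delta+\mathbf Z\|_F^2\le\|\mathbf Z\|_F^2+2\tau^2\|\mathbf X\|_F^2.$$
Taking $\mathbf Z$ of norm $r$ in the direction of $\boldsymbol\Delta$ gives $\boldsymbol\Delta=O(\tau^2)$.

Block elimination shows that the $(3,2)$ block of the unit triangular factor of $\Pi\mathbf H_\tau$ is $\tau\mathbf{XB}^{\mathsf T}$. The same block of $\overline{\mathbf L}$ is therefore $\tau\mathbf{XB}^{\mathsf T}+O(\tau^2)$. Differentiating each instruction with respect to $\tau$ at $\tau=0$ multiplies the length by a constant and yields $\mathbf{XB}^{\mathsf T}$. ∎

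Divisions do not affect the exponent of matrix multiplication [17]. Hence $\ell=h^{2+o(1)}$ is possible only if that exponent is two. The algorithm developed next keeps a history, and it allows a bounded amount of amplification.

## 5. Modifying a panel.

From now on, $N\ge2$ bounds the numbers of rows and columns, $\|\mathbf A\|_2\le1$, and $0<\varepsilon\le1/2$. Put $K=N/\varepsilon$. The *exact factor* is the lower triangular $\mathbf L$ with positive diagonal such that
$$\mathbf{LL}^{\mathsf T}=\mathbf M=\mathbf{AA}^{\mathsf T}+(\varepsilon/2)\mathbf I.$$
The shift does not change the pattern, and $K^{-1}\mathbf I\preceq\mathbf M\preceq2\mathbf I$. These bounds also hold for every subset of the columns of $\mathbf A$.

We write $a\lesssim b$ if $a\le K^{O(1)}b$, with an absolute constant in the exponent. A quantity is *small* if it is at most $K^{-c}$ for a sufficiently large absolute constant $c$. Errors are measured in $\|\cdot\|_{\max}$.

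A set $\mathcal V$ of nodes is *convex* if it contains every node that lies on a path between one of its members and an ancestor of that member in $\mathcal V$. The $(i,j)$ entries of both $\mathbf L$ and $\mathbf L^{-1}$ vanish unless $i\in\mathcal P(j)$. For convex $\mathcal V$, it follows that
$$(\mathbf L_{\mathcal{VV}})^{-1}=(\mathbf L^{-1})_{\mathcal{VV}},\qquad \|(\mathbf L_{\mathcal{VV}})^{-1}\|_2\le K.\tag{5.1}$$

A *panel* on $\mathcal V$ is a matrix $\mathbf Y$ with $m$ rows and columns indexed by $\mathcal V$, such that $y_{jj}>0$ and $y_{ij}=0$ for $i<j$. The *exact panel* consists of the corresponding columns of $\mathbf L$.

To *sweep* a vector $\mathbf x$ over $\mathbf Y$, take the indices $j\in\mathcal V$ in increasing order and apply the usual plane or hyperbolic rotation to rows $i\ge j$:
$$\beta=\sqrt{y_{jj}^2+\sigma x_j^2},\qquad (y_{ij},x_i)\leftarrow\left(\frac{y_{jj}y_{ij}+\sigma x_jx_i}{\beta},\ \frac{y_{jj}x_i-x_jy_{ij}}{\beta}\right).\tag{5.2}$$
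The right side uses the old values, and $x_j$ becomes zero. A step with $x_j=0$ does nothing and is skipped.

Sweeping $\mathbf w$ over all of $\mathbf L$ performs the exact modification. The vector arriving at a node $j$ of the path is supported in $\mathcal L_j\cup\overline{\mathcal L}_j$. Its norm is at most $\sqrt2$, since $\mathbf{xx}^{\mathsf T}$ is bounded by $\mathbf M$ in a downdate and by $\overline{\mathbf M}$ in an update.

In a downdate, the path meets a convex set $\mathcal V$ in a contiguous segment, possibly empty. We call the vector arriving at the first node of this segment the *exact incoming vector*. Sweeping it over the exact panel performs precisely the steps on the segment. For updates, we use only $\mathcal V=\{1,\dots,m\}$, with incoming vector $\mathbf w$.

Define an array $G(\mathbf Y)$ by
$$g_{ik}=\sum_{j\in\mathcal V,\ j\le k}y_{ij}y_{kj}\qquad(k\in\mathcal V,\ i\ge k).$$
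Each step $j\le k$ preserves $y_{ij}y_{kj}+\sigma x_ix_k$, and step $k$ annihilates $x_k$. Hence a sweep in exact arithmetic, on any data for which it is defined, has the effect
$$g_{ik}\leftarrow g_{ik}+\sigma x_ix_k,\tag{5.3}$$
where $\mathbf x$ is the vector at the start of the sweep.

LEMMA 5.1. *Let $\mathbf Y$ be the exact panel on a convex set $\mathcal V$, and let $\hat{\mathbf Y}$ be another panel on $\mathcal V$. Suppose that $G(\hat{\mathbf Y})-G(\mathbf Y)$ is bounded by $e$ in the rows of $\mathcal V$ and by $f$ in all rows, where $e\le f$ and $f$ is small. Then the error in $\hat{\mathbf Y}$ is $\lesssim e$ in the rows of $\mathcal V$ and $\lesssim f$ in all rows.*

*Proof.* If $\mathbf H$ has Cholesky factor $\mathbf R$ and $\|\mathbf H^{-1}\|_2\|\Delta\mathbf H\|_F\le1/2$, then a symmetric perturbation $\Delta\mathbf H$ changes the factor by at most $2\|\mathbf H^{-1}\|_2\|\mathbf R\|_2\|\Delta\mathbf H\|_F$ in the Frobenius norm [13, section 10.2]. In the rows of $\mathcal V$, the array $G(\mathbf Y)$ is the lower triangle of $\mathbf Y_{\mathcal{VV}}\mathbf Y_{\mathcal{VV}}^{\mathsf T}$. The first claim therefore follows from (5.1).

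Every other row of $\mathbf Y$ solves a triangular system. Its matrix is a leading block of $\mathbf Y_{\mathcal{VV}}$, and its right side is the corresponding row of $G(\mathbf Y)$. The same is true for $\hat{\mathbf Y}$, so the second claim also follows from (5.1). ∎

LEMMA 5.2. *Suppose that $\hat{\mathbf Y}$ and $\hat{\mathbf x}$ are within $\eta$ of the exact panel and the exact incoming vector, where $u\le\eta$ and $\eta$ is small. Then the floating point sweep does not break down, and its results have error $\lesssim\eta$. They differ by $\lesssim u$ from the results of sweeping $\hat{\mathbf x}$ over $\hat{\mathbf Y}$ in exact arithmetic.*

*Proof.* Let $\mathbf y_1,\mathbf y_2,\dots$ be the columns of a panel, and put
$$\mathbf v=\mathbf Y_{\mathcal{VV}}^{-1}\mathbf x_{\mathcal V},\qquad \alpha_q=1+\sigma\sum_{k\le q}v_k^2,\qquad \mathbf r_q=\mathbf x-\sum_{k\le q}v_k\mathbf y_k.$$
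Induction in (5.2) shows that the $q$th step produces, in the rows on which it acts, the column and vector
$$\sqrt{\frac{\alpha_{q-1}}{\alpha_q}}\left(\mathbf y_q+\frac{\sigma v_q}{\alpha_{q-1}}\mathbf r_{q-1}\right)\qquad\text{and}\qquad\frac{\mathbf r_q}{\sqrt{\alpha_q}}.\tag{5.4}$$
In particular, it multiplies the diagonal entry by $\sqrt{\alpha_q/\alpha_{q-1}}$.

For the exact data, $\alpha_q$ is thus a product of ratios $\overline l_{jj}^{\,2}/l_{jj}^2$. In an update, these ratios are at least one. In a downdate they are at most one, and their product over all $j$ is
$$\frac{\det\overline{\mathbf M}}{\det\mathbf M}=\frac1{1+\mathbf w^{\mathsf T}\overline{\mathbf M}^{-1}\mathbf w}\ge\frac1{1+K}.$$
By (5.1) and (5.4), every intermediate state is therefore a Lipschitz function of the input, with constant $\lesssim1$, on a ball of radius $K^{-O(1)}$ about the exact input. The same argument applies to the remainder of a sweep started at any intermediate state.

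Near the exact state, one floating point step commits an error $\lesssim u$. Propagate each of the at most $m$ local errors by the Lipschitz bound for the remainder of the sweep, and add the results. The total is $\lesssim u$. Applied inductively to initial portions of the sweep, this estimate also keeps the computed states inside the required balls. The Lipschitz bound for the whole sweep then gives the error $\lesssim\eta$. ∎

The next lemma shows that errors are amplified only once during the life of a panel, even if columns are removed from it. Number the states of a run so that modification $t$ takes state $t$ to state $t+1$.

LEMMA 5.3. *Consider a run of at most $N$ modifications and sets $\mathcal V_s\supseteq\mathcal V_{s+1}\supseteq\cdots$. Assume one of the following.*

(a) *All modifications are updates, and every $\mathcal V_t$ is $\{1,\dots,m\}$.*

(b) *All modifications are downdates, $\mathcal V_t$ is convex in state $t$, and in state $t+1$ no node of $\mathcal V_t\setminus\mathcal V_{t+1}$ has an ancestor in $\mathcal V_{t+1}$.*

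*Start with a computed panel on $\mathcal V_s$ of error at most $\eta$. At modification $t$, if the path meets $\mathcal V_t$, sweep over the panel a vector within $\eta$ of the exact incoming vector. Then remove the columns in $\mathcal V_t\setminus\mathcal V_{t+1}$. If $u\le\eta$ and $\eta$ is small, all columns and outgoing vectors produced have error $\lesssim\eta$.*

*Proof.* Let $e_t$ and $f_t$ be the errors in $G$ in state $t$, in the rows of $\mathcal V_t$ and in all rows, respectively. Initially both are $\lesssim\eta$. Suppose that they are still small. By Lemma 5.1, we may apply Lemma 5.2 to the next sweep. By (5.3), the errors in $G$ after the sweep satisfy
$$e'\le e_t+\Lambda\eta,\qquad f'\le f_t+\Lambda\eta,$$
where $\Lambda=K^{O(1)}$ is independent of $t$. The set $\mathcal V_t$ remains convex in state $t+1$, by (2.2) in case (b). Lemma 5.1 therefore applies again.

Removing a column $j$ subtracts $y_{ij}y_{kj}$ from $g_{ik}$ for $k\in\mathcal V_{t+1}$. Since $k$ is not an ancestor of $j$, the exact value of $y_{kj}$ is zero, and so $|\hat y_{kj}|\lesssim e'$. If $i\in\mathcal V_{t+1}$, then $|\hat y_{ij}|\lesssim e'$ for the same reason. For other $i$, we have $|\hat y_{ij}|\lesssim1$. After enlarging $\Lambda$, we obtain
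$$e_{t+1}\le e'+\Lambda(e')^2,\qquad f_{t+1}\le f'+\Lambda e',$$
and also $e_s,f_s\le\Lambda\eta$.

For small $\eta$, we have $(2\Lambda\eta(N+1))^2\le\eta$. Induction then gives
$$e_t\le2\Lambda\eta(t-s+1),\qquad f_t=O(\Lambda^2N^2\eta).$$
These bounds remain small, which justifies the induction. Lemmas 5.1 and 5.2 convert them into the stated bounds. ∎

## 6. A run of downdates.

Suppose that a list $\mathbf w_1,\dots,\mathbf w_R$ of $R\le N$ columns to be deleted is known. The states are numbered $1,\dots,R+1$. We write $\mathcal L_j^t$, $\mathcal P_t(j)$, and $\operatorname{cost}_t(j)$ for the quantities in state $t$.

We partition the columns into panels and discard entries only when data pass from one panel to another. The panels must be cheap to sweep with obsolete patterns, and every chain of panels through which data can pass must be short.

**6.1. Labels.** The *level* of node $j$ in state $t$ is
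$$\lambda_t(j)=\lfloor\log_2\operatorname{cost}_t(j)\rfloor.$$
It cannot increase with $t$, by (2.2), nor along a path toward the root. Hence
$$\mathcal I_t(j)=\{s:1\le s\le t,\ \lambda_s(j)=\lambda_t(j)\}$$
is an interval of integers ending at $t$.

Let $\nu(s)$ be the exponent of the largest power of two dividing $s$. Every interval of positive integers has a unique member that maximizes $\nu$. The *stamp* of $j$ is this member of $\mathcal I_t(j)$. The *label* of $j$ is the pair $(a,s)$ consisting of its level and its stamp.

The *rank* of a label $(a,s)$ is the position of $(-a,\nu(s))$ in lexicographic order. Since costs are at most $m^2$, there are $O(\log^2N)$ ranks.

LEMMA 6.1. *Labels have the following properties.*

(i) *If the label of $j$ changes between states $t$ and $t+1$, its rank increases, and its new stamp is $t+1$.*

(ii) *In each state, rank is nondecreasing along every path toward the root.*

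(iii) *In each state, nodes of equal rank have equal labels.*

*Proof.* If the level of $j$ decreases, then $\mathcal I_{t+1}(j)=\{t+1\}$. Otherwise $\mathcal I_{t+1}(j)=\mathcal I_t(j)\cup\{t+1\}$, and the stamp changes only if $\nu(t+1)$ exceeds the previous maximum. This proves (i).

For (ii), let $k\in\mathcal P_t(j)$. If $k$ has lower level than $j$, it has higher rank. Suppose that both have level $a$, and let $s\in\mathcal I_t(j)$. By (2.2), $k\in\mathcal P_s(j)$, so
$$a=\lambda_t(k)\le\lambda_s(k)\le\lambda_s(j)=a.$$
Thus $\mathcal I_t(j)\subseteq\mathcal I_t(k)$, and the maximum of $\nu$ is at least as large for $k$ as for $j$.

For (iii), a stamp $s$ in state $t$ satisfies $s\le t<s+2^{\nu(s)}$, because $s+2^{\nu(s)}$ is divisible by a higher power of two than $s$. Hence $t$ and $\nu(s)$ determine $s$. ∎

Fix a label $(a,s)$, and let $\mathcal V_t$ be the set of nodes that carry it in state $t$. By (i), nodes acquire this label only in state $s$, so $\mathcal V_s\supseteq\mathcal V_{s+1}\supseteq\cdots$. By (ii) and (iii), $\mathcal V_t$ is convex. A node that leaves the set acquires a higher rank, so by (ii) none of its ancestors remains in the set. Thus *every label satisfies hypothesis* (b) *of Lemma* 5.3.

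**6.2. The downdating algorithm.** The exact symbolic patterns are maintained as in [6], separately from the numerical columns. A numerical column with stamp $s$ may have entries anywhere in $\mathcal L_j^s$.

ALGORITHM 2 (a run of downdates with delayed discarding).

> **for** $t=1$ **to** $R$ **do**
> &emsp; $\mathbf x=\mathbf w_t$, and $j$ = first index in the pattern of $\mathbf w_t$
> &emsp; **while** $j\ne0$ **do**
> &emsp;&emsp; $\mathcal V$ = set of nodes with the same label as $j$ in state $t$
> &emsp;&emsp; discard the entries of $\mathbf x$ outside $\mathcal L_j^t$
> &emsp;&emsp; sweep $\mathbf x$ over the stored columns in $\mathcal V$, with $\sigma=-1$
> &emsp;&emsp; $j$ = first node of $\mathcal P_t(j)$ outside $\mathcal V$, or $0$ if there is none
> &emsp; **end while**
> &emsp; perform the symbolic downdate
> &emsp; in each column $j$ whose label changes, discard the entries outside $\mathcal L_j^{t+1}$
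> **end for**
> in each column $j$ that was altered, discard the entries outside $\mathcal L_j^{R+1}$
> **end Algorithm 2**

A sweep may rotate columns of $\mathcal V$ that are no longer on the path. These rotations would be trivial for exact data. Performing them preserves (5.3), on which the error bound rests.

THEOREM 6.2. *Let $\Gamma$ be the total cost of the $R$ downdates. Suppose that the initial factor has the symbolic pattern of state $1$ and error at most $\eta$, where $u\le\eta\le K^{-c\log^2N}$ for a sufficiently large absolute constant $c$. Then Algorithm 2 returns a factor with the symbolic pattern of state $R+1$ and error at most $K^{O(\log^2N)}\eta$. It uses $O(\Gamma\log N)$ floating point operations and $O(\Gamma\log^3N)$ operations in all.*

*Proof. Error.* The columns with a fixed label are processed exactly as in Lemma 5.3. Each column or vector that enters this panel is either an input of the algorithm or, by Lemma 6.1, an output of a panel of lower rank. In passing between panels, it loses only entries whose exact values are zero, which cannot increase its error.

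By Lemma 5.3, the error bound for each rank is at most $K^{O(1)}$ times the largest bound for the inputs and the lower ranks. Induction over the $O(\log^2N)$ ranks proves the error estimate. The hypothesis on $\eta$ ensures that all these bounds are small.

*Sweeps.* We claim that a column $k$ with stamp $s$ stays inside $\mathcal L_k^s$. This holds when it acquires the stamp. Consider a sweep that begins at a node $j$ with label $(a,s)$. Initially, $\mathbf x$ is supported in $\mathcal L_j^t\subseteq\mathcal L_j^s$. Apply (2.1) in state $s$. By induction over the steps, only columns $k\in\mathcal P_s(j)$ are rotated, and at such a column the entries of $\mathbf x$ in rows $i\ge k$ lie in $\mathcal L_k^s$. This proves the claim.

The sweep therefore uses $O(\operatorname{cost}_s(j))$ floating point operations. This is $O(2^a)$, since $\lambda_s(j)=a$. Keeping the support of $\mathbf x$ in a balanced search tree locates the nontrivial steps with $O(\log N)$ overhead per entry.

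A downdate of cost $C$ visits only levels $a\le\log_2C$. By Lemma 6.1, it performs $O(\log N)$ sweeps at each level. Summing the geometric series gives $O(C\log N)$ floating point operations.

*Labels.* Let $\mathcal U$ be the union of the paths of the run, found by a preliminary symbolic pass. The pattern of a column is unchanged until the column first lies on a path. Hence
$$\sum_{j\in\mathcal U}|\mathcal L_j^1|\le\Gamma,$$
and $\mathcal U$ is closed under taking parents in state $1$. By (2.2), it is closed under taking ancestors in every state. Columns outside $\mathcal U$ are never visited and have nothing to discard, so their labels need not be computed.

For each $j\in\mathcal U$ and each of the $O(\log N)$ levels, we find by binary search the first state in which $j$ is at or below that level. All the searches are conducted together, in $O(\log N)$ rounds. Each round replays the symbolic downdates on $\mathcal U$ and answers $O(|\mathcal U|\log N)$ queries for a value $\operatorname{cost}_t(j)$. Dynamic trees [14] support changes of parent, changes of weight, and sums along a path in $O(\log N)$ operations each. The searches therefore take $O(\Gamma\log^3N)$ operations.

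These thresholds determine all the labels. We queue each column at the state of its next change of label. A column changes label $O(\log^2N)$ times, and each change takes $O(|\mathcal L_j^1|+\log N)$ operations. The total is within the stated bound. ∎

## 7. Arbitrary sequences.

We now allow updates and downdates in any order, with no knowledge of the future. Each factor is derived from an earlier one by a run of downdates followed by a run of updates. Both runs consist of past modifications, so Algorithm 2 can be used.

Regard each addition as introducing a new column, even if its values have occurred before. For $s<t$, the *batch* $(s,t]$ consists of two runs:

1. Delete the columns of $\mathbf A_s$ that are absent from $\mathbf A_t$, in the order in which they were originally deleted.
2. Add the columns of $\mathbf A_t$ that are absent from $\mathbf A_s$, in the order in which they were originally added.

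Each run has length at most $N$.

LEMMA 7.1. *Every intermediate matrix in the batch $(s,t]$ consists of columns of one of $\mathbf A_s,\dots,\mathbf A_t$. The total cost of the batch is at most $C_{s+1}+\dots+C_t$.*

*Proof.* Suppose that the batch is about to delete a column originally deleted at step $i$. Every column then present belongs to $\mathbf A_s$ and survives through step $i-1$, so it belongs to $\mathbf A_{i-1}$. By (2.2), this deletion costs at most $C_i$.

Suppose next that the batch has just added a column originally added at step $i$. Every column then present had appeared by step $i$ and survives through step $t$, so it belongs to $\mathbf A_i$. Again the cost is at most $C_i$. No step $i$ is used twice. ∎

The algorithm keeps a stack of batches. With each batch, it saves the two lists of columns and the previous numerical and symbolic contents of every factor column that the batch alters. Restoring these contents undoes the batch without rounding error. Below, $t$ counts modifications since the last factorization from scratch.

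ALGORITHM 3 (stable modification at step $t$).

> **if** $t=N^3$ **then**
> &emsp; factorize $\mathbf A_t\mathbf A_t^{\mathsf T}+(\varepsilon/2)\mathbf I$ from scratch, empty the stack, and reset $t=0$
> **else**
> &emsp; $s=t-2^{\nu(t)}$
> &emsp; undo and pop batches until the stored factor is that of $\mathbf A_s$
> &emsp; form the batch $(s,t]$ from the popped lists and the new modification
> &emsp; perform its downdates by Algorithm 2
> &emsp; perform each of its updates symbolically, and then by a sweep over the whole factor
> &emsp; push the batch
> **end if**
> **end Algorithm 3**

The endpoints of the batches on the stack are the partial sums of the binary expansion of the current time, starting from its highest bit. In particular, $s$ is always zero or an endpoint on the stack. The new lists are obtained by concatenating the popped lists with the new modification and canceling columns that were both added and deleted.

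THEOREM 7.2. *Fix the row ordering, and let $0<\varepsilon\le1/2$. Let $\mathbf A_0,\mathbf A_1,\dots$ be any sequence obtained by adding and deleting columns, in which each matrix has at most $N$ rows and columns and satisfies $\|\mathbf A_t\|_2\le1$. With a precision of*
$$p=O\bigl(\log^3N\,\log(N/\varepsilon)\bigr)$$
*bits, Algorithm 3 maintains online a lower triangular matrix $\hat{\mathbf L}_t$, stored in the symbolic pattern of the Cholesky factor of $\mathbf A_t\mathbf A_t^{\mathsf T}$, such that*
$$\|\hat{\mathbf L}_t\hat{\mathbf L}_t^{\mathsf T}-\mathbf A_t\mathbf A_t^{\mathsf T}\|_2\le\varepsilon\qquad\text{for all }t.$$
*After the initial factorization, the first $T$ modifications take*
$$O\Bigl(\log^2N\sum_{t=1}^TC_t\Bigr)\ \text{ floating point operations and }\ O\Bigl(\log^4N\sum_{t=1}^TC_t\Bigr)\ \text{ operations in all},$$
*where every operation acts on $p$-bit floating point numbers or $O(\log N)$-bit integers. The storage is $O(\log N)$ times the largest value of $|\mathcal L|+|\mathcal A|$ encountered, measured in such numbers.*

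*Proof. Error.* Forming and factorizing $\mathbf M$ from scratch has backward error $\lesssim u$ [13, section 10.1]. By Lemma 5.1, the resulting factor has error $\lesssim u$.

By Lemma 7.1, all matrices in a batch satisfy the bounds of section 5. The downdates of a batch multiply the error bound by $K^{O(\log^2N)}$, by Theorem 6.2. Its updates multiply the bound by $K^{O(1)}$, by Lemma 5.3(a). Updates discard nothing, and their sweeps stay within the new symbolic pattern.

The current factor is obtained from the last factorization from scratch through the $O(\log N)$ batches on the stack. Undone batches have no effect on it. Its error is therefore at most $K^{O(\log^3N)}u$. With a sufficiently large constant in $p$, all the smallness hypotheses hold and $\|\hat{\mathbf L}_t\hat{\mathbf L}_t^{\mathsf T}-\mathbf M\|_2\le\varepsilon/2$. The diagonal shift accounts for the remaining $\varepsilon/2$.

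*Work.* By Theorem 6.2 and Lemma 7.1, the batch $(s,t]$ takes $O(\log N)$ floating point operations and $O(\log^3N)$ operations in all for each unit of $C_{s+1}+\dots+C_t$. Forming its lists, saving columns, and later undoing it are within these bounds.

Batches of the same length are disjoint, and there are $O(\log N)$ lengths. Each step therefore lies in $O(\log N)$ batches. A factorization from scratch takes $O(N^3)$ operations, which we charge to the preceding $N^3$ modifications, each of cost at least one.

*Storage.* A batch $(s,t]$ saves each column of the factor of $\mathbf A_s$ at most once, and its lists consist of columns of $\mathbf A_s$ and $\mathbf A_t$. There are $O(\log N)$ batches on the stack. Within Algorithm 2, all numerical columns lie in the initial pattern, and the thresholds occupy $O(m\log N)$ integers. ∎

Arithmetic on $p$-bit numbers takes $p^{O(1)}$ bit operations. The bit complexity is therefore
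$$\bigl(\log(N/\varepsilon)\bigr)^{O(1)}\sum_{t=1}^TC_t .$$
Thus the path bound of [6] holds in finite precision, after amortization and up to polylogarithmic factors.

## 8. Summary.

Discarding the entries that a downdate makes symbolically zero can amplify rounding errors exponentially, even when every matrix in the sequence is nearly the identity. A rational downdate that reads only the current factors cannot rule out all amplification without doing the work of a matrix multiplication. By delaying the discarding and replaying past modifications, one can keep both the current sparsity pattern and a prescribed backward error, with polylogarithmic overhead in precision, amortized work, and storage.

These are worst-case results, and we report no numerical experiments. Theorem 3.1 does not contradict the accuracy observed in [6], and the precision required by Theorem 7.2 makes Algorithm 3 a complexity bound more than a practical proposal. We have not treated the general matrices of [6, section 6], whose patterns shrink through numerical cancellation. It remains open whether the work bound can be made to hold for each individual modification, and whether $O(\log(N/\varepsilon))$ bits suffice with only a constant factor in operations.
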